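\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\dN}{d_{\mathrm N}}
\newcommand{\oC}{\overline{C}}
\newcommand{\eps}{\varepsilon}

\title{Sharp Minimax Experimental Design for Policy Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study contextual best arm identification, in which a decision-maker adaptively assigns $K$ treatment arms to $T$ units and then selects a policy from a given class. \citet{KOIK} gave variance-dependent lower and upper bounds on the expected simple regret. We determine the asymptotic minimax regret. For classes of $N$ policies it is $(1+o(1))\sqrt{2V\log N/T}$ as $T\to\infty$ and then $N\to\infty$, where $V$ is an explicit variance functional. A two-stage strategy attains this constant without knowing the variances. Its assignment ratio interpolates between the Neyman allocation and variance-proportional allocation, and the latter can require up to $4(1-1/K)$ times as many units. For classes of Natarajan dimension $M\ge2$, the minimax regret is of order $\sqrt{M\log K\,\E[\sum_a\sigma_a^2(X)]/T}$, with universal constants, for every variance profile and every atomless context distribution. The lower bounds allow arbitrary adaptive sampling.
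\end{abstract}

\section{Introduction}

We ask how an experiment should be run when its purpose is to learn a treatment assignment policy. In each of $T$ rounds, a decision-maker sees the context $X$ of a unit, assigns one of $K$ arms, and records the outcome. She then chooses a policy from a class $\Pi$. Her loss is the expected simple regret, the amount by which the value of this policy falls short of the best value in $\Pi$.

\citet{KOIK} formulated this problem and proposed the PLAS strategy. It assigns arms in proportion to the conditional standard deviations $\sigma_a(x)$ if $K=2$, and to the variances $\sigma_a^2(x)$ if $K\ge3$. Put $S^2(x)=\sum_a\sigma_a^2(x)$. For $K\ge 3$ and a class with Natarajan dimension $M$ and entropy integral $\kappa(\Pi)$, their asymptotic lower and upper bounds on $\sqrt T$ times the regret are
\begin{equation}\label{eq:old}
\tfrac18\sqrt M\,\E[S(X)]\qquad\text{and}\qquad\big(108.8\,\kappa(\Pi)+870.4\big)\,\E[S(X)].
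\end{equation}
The lower bound concerns a worst-case distribution and is restricted to ``null consistent'' strategies, while the upper bound is stated for a fixed distribution. Their constants are too far apart to identify the best design, and the dependence on $K$ is not settled.

\paragraph{Contribution.}
We close these gaps for the least favorable policy class of a given complexity.

(i) For classes of $N$ policies, we obtain the exact leading constant: the minimax regret is $(1+o(1))\sqrt{2V\log N/T}$ (Theorem~\ref{thm:main}). If the context distribution is known, or the arms have nearly equal means, then
\[
V=\E\Big[\max_{q}\Big(\sum_a\sigma_a(X)\sqrt{q_a(1-q_a)}\Big)^2\Big],
\]
where $q$ ranges over probability vectors. Otherwise $V$ contains one more term, which we also determine. When outcomes are only known to lie in $[0,1]$, the minimax regret is $(1+o(1))\sqrt{(K-1)\log N/(2T)}$.

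(ii) The design that attains the displayed $V$ is
\begin{equation}\label{eq:design}
w^*_a\ \propto\ \frac{\sigma_a^2}{\sqrt{\sigma_a^2+\lambda^2}},\qquad\text{where }\lambda\ge0\text{ solves }\sum_{a}\frac{\lambda}{\sqrt{\sigma_a^2+\lambda^2}}=K-2,
\end{equation}
applied at each context. We implement it in the \emph{Policy Learning with Equalized Sampling} (PLES) strategy. Every strategy that samples in proportion to the variances has a strictly larger constant, unless all arms have equal variances (Proposition~\ref{prop:var}).

(iii) For classes of Natarajan dimension $M\ge2$, the minimax regret is $\sqrt{M\log K\,\E[S^2(X)]/T}$ up to universal constants. This exceeds the order of the lower bound in \eqref{eq:old} by two unbounded factors, $\sqrt{\log K}$ and $\sqrt{\E[S^2]}/\E[S]$.

(iv) Our upper bounds hold in finite samples. At a fixed distribution, which is the setting of the upper bound in \eqref{eq:old}, $\sqrt T$ times the regret of PLES tends to zero.

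The main difficulty lies in the lower bounds. The decision-maker sees the context before assigning an arm, so she can direct her samples toward the policies that look promising. We control this with Gram matrix estimates that depend on the contexts alone and therefore apply to all sampling rules at once.

\paragraph{Organization.}
Section~\ref{sec:setting} sets up the problem and Section~\ref{sec:lower} states the lower bounds. Section~\ref{sec:ples} describes PLES, and Section~\ref{sec:upper} gives its upper bounds and optimality. Appendix~\ref{app:related} discusses earlier work, and the remaining appendices contain the proofs.

\section{Problem Setting}\label{sec:setting}

\subsection{Potential Outcomes}
Let $K\ge2$ and let $\cX\subseteq\mathbb R^d$ be a Borel set. A unit has a context $X\in\cX$ and potential outcomes $Y^1,\dots,Y^K$, with joint law $P$. Write $\zeta$ for the law of $X$, and $\mu_a(x)$ and $\sigma^2_a(x)$ for the mean and variance of $Y^a$ given $X=x$. For a known constant $\oC\ge2$, the model $\cP$ consists of all $P$ such that, for all $a$, $x$ and $s\in\mathbb R$,
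\[
|\mu_a(x)|\le\oC,\qquad 1/\oC\le\sigma_a(x)\le\oC,\qquad \E\big[e^{s(Y^a-\mu_a(x))}\mid X=x\big]\le e^{\oC^2s^2/2}.
\]
Fixing $\zeta$ and $\sigma$ and letting the means vary gives the \emph{location-shift model} of \citet{KOIK}, with explicit bounds on its parameters.

\subsection{Adaptive Experiment}
Units are drawn independently from $P$. In round $t\in[T]$, the decision-maker sees $X_t$, chooses $A_t\in[K]$ using $X_t$ and the past, and sees $Y_t=Y_t^{A_t}$. We treat two settings together, indexed by $\gamma\in\{0,1\}$. If $\gamma=0$, she knows $\zeta$. If $\gamma=1$, she does not. In both settings our strategy has to learn the means and variances.

\subsection{Strategy with Policy Learning}
A policy is a measurable map $\pi:\cX\to[K]$. A class $\Pi$ of policies is given, and we take it to be countable to avoid measurability questions. A strategy consists of a sampling rule $(A_t)$ and a recommendation $\hat\pi\in\Pi$, both possibly randomized. The value, the regret, and the minimax regret over a model $\mathcal Q$ are
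\[
Q_P(\pi)=\int\mu_{\pi(x)}(x)\,d\zeta,\qquad R_P(\pi)=\sup_{\pi'\in\Pi}Q_P(\pi')-Q_P(\pi),\qquad
\cR_T(\Pi,\mathcal Q)=\inf_{\text{strategies}}\sup_{P\in\mathcal Q}\E_P[R_P(\hat\pi)].
\]

\paragraph{Notation.} The constants $c_0,C_0>0$ are universal, and $C$ depends only on $K$ and $\oC$. Their values may change between occurrences. The probability simplex in $\mathbb R^K$ is $\Delta_K$. For $q\in\Delta_K$ and $\theta\in\mathbb R^K$, put $\bar\theta_q=\sum_aq_a\theta_a$.

\section{Regret Lower Bound}\label{sec:lower}

\subsection{Complexity of a Policy Class and of a Distribution}
We measure a class by its cardinality or by its Natarajan dimension $\dN(\Pi)$. The latter is the largest $M$ for which there are $M$ contexts, and two distinct arms at each of them, such that $\Pi$ realizes all $2^M$ combinations. We measure a distribution by the following quantity.

\begin{definition}[Variance functional]
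For $\sigma\in(0,\infty)^K$ and $\theta\in\mathbb R^K$, let
\begin{equation}\label{eq:Phi}
\Phi(\sigma,\theta)=\max_{q\in\Delta_K}\Big\{\Big(\sum_a\sigma_a\sqrt{q_a(1-q_a)}\Big)^2+\sum_aq_a(\theta_a-\bar\theta_q)^2\Big\},
\end{equation}
and let $V_\gamma(P)=\E_{X\sim\zeta}[\Phi(\sigma(X),\gamma\mu(X))]$.
\end{definition}
In particular, $V_0$ is constant on a location-shift model.

The lower bounds hold already on small neighborhoods. Call $P_0\in\cP$ a \emph{baseline} if its context law $\zeta$ is atomless, its outcomes are independent Gaussians given $X$, and $\sup_{a,x}|\mu_a(x)|<\oC$. Call it a \emph{null baseline} if also $\mu_1=\dots=\mu_K$, in which case $V_1(P_0)=V_0(P_0)$. Let $\cN_T^\gamma(P_0)$ be the set of conditionally Gaussian $P'\in\cP$ with the same variances as $P_0$ whose means and context law satisfy
\[
\sup_{a,x}|\mu'_a(x)-\mu_a(x)|\le T^{-1/3},\qquad \sup_x|(d\zeta'/d\zeta)(x)-1|\le\gamma T^{-1/3}.
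\]
The set $\cN^0_T(P_0)$ lies inside a location-shift model.

\subsection{Regret Lower Bounds}
Both theorems below allow the strategy to know $P_0$. They are proved in Appendix~\ref{app:lower}.

\begin{theorem}[Finite classes]\label{thm:lowN}
There is $N_0=N_0(K,\oC)$ such that, for every baseline $P_0$, every $\gamma\in\{0,1\}$ and every $N\ge N_0$, some class $\Pi$ of $N$ policies satisfies
\[
\liminf_{T\to\infty}\sqrt T\,\cR_T(\Pi,\cN_T^\gamma(P_0))\ge\sqrt{V_\gamma(P_0)}\,\Big(\sqrt{2\log N}-2\sqrt{\log\log N}\Big).
\]
\end{theorem}

\begin{theorem}[Natarajan classes]\label{thm:lowM}
For every $K\ge2$, every $M\ge2$ and every null baseline $P_0$, some finite class $\Pi$ with $\dN(\Pi)\le M$ satisfies
\[
\liminf_{T\to\infty}\sqrt T\,\cR_T(\Pi,\cN_T^0(P_0))\ge c_0\sqrt{M\log K\;\E[S^2(X)]}.
\]
\end{theorem}

The quantifiers differ from those of \citet{KOIK}, who fix the class and choose a context law with $M$ atoms. We fix the context law and the variances and choose the class. Once all strategies are admitted, a bound of this form cannot hold for every class, because a class may avoid the noisy arms.

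Theorem~\ref{thm:lowM} also shows that no strategy satisfies the upper bound in \eqref{eq:old} uniformly in $P$ for all classes and variance profiles. Indeed, for fixed $K$ and $M$ the entropy integral is bounded (Lemma~\ref{lem:pack}), while $\sqrt{\E[S^2]}/\E[S]$ can be made arbitrarily large by taking $\oC$ large.

\section{The PLES Strategy}\label{sec:ples}

\subsection{Optimal Target Assignment Ratio}

\begin{definition}[Target assignment ratio]
Let $q^*=q^*(\sigma,\theta)$ be the maximizer in \eqref{eq:Phi}, and put
\[
w^*_a(\sigma,\theta)=\frac{\sigma_a\sqrt{q^*_a(1-q^*_a)}}{\rho},\qquad \rho=\sum_b\sigma_b\sqrt{q^*_b(1-q^*_b)}.
\]
The target assignment ratio at $x$ is $w^*(\sigma(x),\gamma\mu(x))$.
\end{definition}

The name of the strategy comes from identity \eqref{eq:equal} below. It says that, after a common centering, the scores of all arms have the same second moment.

\begin{lemma}\label{lem:design}
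(a) The maximizer $q^*$ is unique and has positive entries. The maps $q^*$ and $w^*$ are continuous, and $\Phi$ is Lipschitz on compact sets. For every $b\in[K]$,
\begin{equation}\label{eq:equal}
\sum_a(\one[a=b]-q^*_a)^2\frac{\sigma_a^2}{w^*_a}+(\theta_b-\bar\theta_{q^*})^2=\Phi(\sigma,\theta).
\end{equation}
(b) If $\theta=0$, then $w^*$ is given by \eqref{eq:design}, and $\sqrt{\Phi(\sigma,0)}=\frac12\sum_a\sigma_a^2/\sqrt{\sigma_a^2+\lambda^2}$.

\noindent(c) With $S^2=\sum_a\sigma_a^2$, we have $S^2/4\le\Phi(\sigma,0)\le(1-1/K)S^2$. The second inequality is strict unless $\sigma_1=\dots=\sigma_K$.
\end{lemma}

The proof is in Appendix~\ref{app:design}. For $K=2$ we have $\lambda=0$, so \eqref{eq:design} is the Neyman allocation. In general, $1-u\ge(1-u^2)/2$ turns the equation for $\lambda$ into $\lambda^2\ge S^2/4-\max_a\sigma_a^2$. Hence \eqref{eq:design} approaches variance-proportional allocation as $\max_a\sigma_a^2/S^2\to0$. Away from this limit, variance-proportional allocation loses efficiency whatever recommendation rule is used.

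\begin{proposition}[Efficiency gain]\label{prop:var}
Let $P_0$ be a null baseline, $N\ge N_0$, and $V^{\rm var}=(1-1/K)\E[S^2(X)]$. There is a class of $N$ policies with the following property. If the conditional assignment probabilities $p_t(a)$ of a sequence of strategies satisfy
$T^{-1}\sum_{t,a}\E_{P_0}|p_t(a)-\sigma_a^2(X_t)/S^2(X_t)|\to0$, then
\[
\liminf_{T\to\infty}\sqrt T\sup_{P\in\cN^0_T(P_0)}\E_P[R_P(\hat\pi)]\ge\sqrt{V^{\rm var}}\Big(\sqrt{2\log N}-2\sqrt{\log\log N}\Big).
\]
\end{proposition}

For $K\ge3$, PLAS meets this condition under Assumption~5.1 of \citet{KOIK}. The ratio $V^{\rm var}/V_0$ compares the sample sizes that the two designs need. Since $S/2\le\sqrt{\Phi(\sigma,0)}\le\sum_a\sigma_a/2$, it tends to $4(1-1/K)$ when one variance dominates. For example, with variances $(27,2,2,2)$ we get $\lambda^2=9/8$, $w^*=(9,2,2,2)/15$, $V_0=18$ and $V^{\rm var}/V_0=11/8$.

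\subsection{Sampling Rule}
Let $T\ge4K^2$, $n_0=\lfloor\sqrt T\rfloor$ and $m=T-Kn_0\ge T/2$.
\begin{enumerate}
\item In the first $Kn_0$ rounds (the pilot), assign each arm $n_0$ times in a fixed order.
\item From the pilot, construct estimators $\hat\mu_a:\cX\to[-\oC,\oC]$ and $\hat\sigma_a:\cX\to[1/\oC,\oC]$.
\item In the remaining $m$ rounds, draw $A_t$ from $\hat w(X_t)$, where $\hat w(x)=w^*(\hat\sigma(x),\gamma\hat\mu(x))$.
\end{enumerate}
Any estimators may be used. By default, we regress $Y$ and $Y^2$ on $X$ in each arm by the $\lceil\sqrt{n_0}\rceil$-nearest-neighbor rule with random tie-breaking, and truncate the resulting mean and variance.

\subsection{Recommendation Rule with Policy Learning}
We use augmented inverse probability weighting on the last $m$ rounds:
\[
\hat\Gamma^a_t=\frac{\one[A_t=a](Y_t-\hat\mu_a(X_t))}{\hat w_a(X_t)}+\gamma\hat\mu_a(X_t),\qquad
\hat Q(\pi)=\frac1m\sum_{t>Kn_0}\hat\Gamma_t^{\pi(X_t)}+(1-\gamma)\int\hat\mu_{\pi(x)}(x)\,d\zeta.
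\]
PLES recommends the first $\hat\pi$, in a fixed enumeration of $\Pi$, with $\hat Q(\hat\pi)\ge\sup_\Pi\hat Q-1/T$.

\section{Regret Upper Bound}\label{sec:upper}
The pilot enters the bounds only through its error
\[
e_T(P)=\E_P\int\sum_a\big(|\hat\mu_a-\mu_a|+|\hat\sigma_a-\sigma_a|\big)\,d\zeta.
\]

\begin{theorem}[Upper bound]\label{thm:up}
For every $P\in\cP$, $\gamma\in\{0,1\}$ and $T\ge4K^2$, PLES satisfies the following.

\noindent(a) If $|\Pi|\le N$ with $N\ge2$, then
\[
\E_P[R_P(\hat\pi)]\le\sqrt{\frac{2\,(V_\gamma(P)+Ce_T(P))\log N}{m}}+\frac{C\log N}{T}.
\]
(b) If $\dN(\Pi)\le M$ with $M\ge1$, then
\[
\E_P[R_P(\hat\pi)]\le C_0\sqrt{\frac{(V_\gamma(P)+Ce_T(P))\,M\log K}{T}}+\frac{CM\sqrt{\log T}}{T}.
\]
(c) If $P$ and $\Pi$ are fixed and $\dN(\Pi)<\infty$, then $\sqrt T\,\E_P[R_P(\hat\pi)]\to0$.
\end{theorem}

Part (c) shows that a bound at a fixed distribution cannot rank designs at the scale $T^{-1/2}$. The uniformity in (a) and (b) is needed for that purpose. On the neighborhoods used in the lower bounds, the pilot error vanishes without further assumptions.

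\begin{lemma}\label{lem:pilot}
For every baseline $P_0$, the default estimators and the models $\cP_T=\cN^\gamma_T(P_0)$ satisfy
\begin{equation}\label{eq:unif}
\sup_{P\in\cP_T}e_T(P)\to0,\qquad\sup_{P\in\cP_T}V_\gamma(P)\to V_\gamma(P_0).
\end{equation}
\end{lemma}

Combining Theorems~\ref{thm:lowN}, \ref{thm:lowM} and \ref{thm:up} with Lemma~\ref{lem:design}(c) gives our main result.

\begin{theorem}[Minimax optimality]\label{thm:main}
Let $P_0$ be a baseline, and let $\cN_T^\gamma(P_0)\subseteq\cP_T\subseteq\cP$ satisfy \eqref{eq:unif}. If $\gamma=0$, suppose that all members of $\cP_T$ have context law $\zeta$. Let $r(\Pi)$ be either the limit inferior or the limit superior of $\sqrt T\,\cR_T(\Pi,\cP_T)$. Then, for $N\ge N_0$,
\[
\sqrt{2\log N}-2\sqrt{\log\log N}\ \le\ \frac{\sup_{|\Pi|\le N}r(\Pi)}{\sqrt{V_\gamma(P_0)}}\ \le\ \sqrt{2\log N}.
\]
If $P_0$ is a null baseline, then for all $K,M\ge2$,
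\[
c_0\ \le\ \frac{\sup_{\dN(\Pi)\le M}r(\Pi)}{\sqrt{M\log K\;\E[S^2(X)]}}\ \le\ C_0 .
\]
PLES attains both upper bounds for every such class $\Pi$.
\end{theorem}

The models $\cP_T$ need not shrink. If $\gamma=0$, then $V_0$ does not depend on the means, so $\cP_T$ may be any part of the location-shift model that contains $\cN^0_T(P_0)$ and admits uniformly consistent pilot estimators. There is also a distribution-free version, which needs no pilot.

\begin{corollary}[Bounded outcomes]\label{cor:bounded}
Let $\cX=[0,1]$, and define $r(\Pi)$ using the model of all distributions with outcomes in $[0,1]$. For each $K\ge2$,
\[
\sup_{|\Pi|\le N}r(\Pi)=(1+o(1))\sqrt{\tfrac12(K-1)\log N}\qquad(N\to\infty).
\]
For all $K,M\ge2$, we have $c_0\sqrt{KM\log K}\le\sup_{\dN(\Pi)\le M}r(\Pi)\le C_0\sqrt{KM\log K}$.
\end{corollary}

Theorem~\ref{thm:up}, Lemma~\ref{lem:pilot} and Corollary~\ref{cor:bounded} are proved in Appendix~\ref{app:upper}.

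\section{Conclusion}
We determined the leading constant of the minimax regret for large finite policy classes, together with a design that attains it. The standard-deviation rule and the variance rule of \citet{KOIK} are the two extremes of this design. For Natarajan classes, we determined the dependence on $M$, $K$ and the variances up to a universal constant.

Several questions remain. Our lower bounds are asymptotic in $T$ and concern the least favorable class, so a particular class may admit a better design. For Natarajan classes we have not found the exact constant, and Theorem~\ref{thm:lowM} covers neither $M=1$ nor baselines with unequal means.

\appendix

\section{Related Work}\label{app:related}

\paragraph{Experimental design.}
The closest work is \citet{KOIK}, whose problem we adopt, along with the plan of estimating a target ratio and then maximizing an estimated policy value. \citet{RRY} study an analogue with pairwise preferences and also sample in proportion to variances. For two arms without a policy class, \citet{Adu} and \citet{KatoB} establish minimax optimality of the Neyman allocation. \citet{KatoA} proposes a different multi-arm extension of that allocation, aimed at the probability of misidentification. Our two-stage form follows \citet{HHK}.

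\paragraph{Policy learning.}
\citet{KT} and \citet{AW} obtain rate-optimal bounds for two arms and a given design. \citet{ZAW} treat several arms, and \citet{Zhan} treat adaptively collected data. \citet{Erez} give sample complexity bounds for contextual bandits with sparse rewards that are tight up to logarithmic factors. Theorem~\ref{thm:up}(b) uses the standard empirical process methods of this literature, and the new part of our Natarajan result is the matching lower bound. The phenomenon in Theorem~\ref{thm:up}(c) is known in binary classification \citep{HX}.

\paragraph{Expert advice.}
Under full information, the exact constant $\sqrt{T\log N/2}$ for cumulative regret is classical, and its lower bound uses random experts \citep{CB97}. Corollary~\ref{cor:bounded} is a counterpart for simple regret under bandit feedback. For cumulative regret under bandit feedback, \citet{Auer} proved the upper bound $O(\sqrt{KT\log N})$ and \citet{SL} the lower bound $\Omega(\sqrt{KT\log N/\log K})$. The optimal order $\sqrt{KT\log(N/K)}$ was established by \citet{Ito} and \citet{CB24} for learners who commit before seeing the advice, and by \citet{CIM} for general learners facing an adaptive adversary. These lower bounds do not cover our setting, in which contexts are i.i.d.\ and are seen before assignment.

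\paragraph{Borrowed techniques.}
The H\"older step in the proof of Theorem~\ref{thm:lowN} is a strong converse argument in the style of \citet{Ari}. In Theorem~\ref{thm:lowM}, hiding one good policy in one of many groups and comparing a mixture with the null follows \citet{CHZ} and \citet{Ito}. Keeping the Natarajan dimension small by means of labels that identify a policy follows \citet{DSBS}.

\section{Proof of the Lower Bounds}\label{app:lower}

\subsection{Purification and Change of Measure}

\begin{lemma}[\citealp{DWW}]\label{lem:pure}
Let $\zeta$ be atomless, let $\mathcal Z$ be a finite set, and let $\nu(\cdot\mid x)$ be a measurable family of distributions on $\mathcal Z$. Given finitely many bounded measurable functions $\psi$ on $\cX\times\mathcal Z$, there is a measurable $z:\cX\to\mathcal Z$ such that each of them satisfies
$\int\psi(x,z(x))\,d\zeta=\int\sum_{z'}\nu(z'\mid x)\psi(x,z')\,d\zeta$.
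\end{lemma}

Let $\PP_0$ be the law of the experiment under $P_0$, including the randomization of the strategy. Put $\xi_t=(Y_t-\mu_{A_t}(X_t))/\sigma_{A_t}(X_t)$. Given the past, $X_t$ and $A_t$, this variable is standard normal, and shifting its mean to $s$ has likelihood ratio $\ell_s(\xi)=e^{s\xi-s^2/2}$. For $|s|,|s'|\le1/2$ and $p>1$, we use only
\begin{equation}\label{eq:ell}
\E\ell_s=1,\qquad \E[\ell_s\ell_{s'}]\le e^{ss'},\qquad \E\ell_s^p\le\exp\big(\tfrac12p(p-1)s^2+C_p|s|^3\big).
\end{equation}
These relations also hold when $\xi$ is a uniform sign and $\ell_s(\xi)=1+s\xi$, the last by Taylor expansion. The proofs below therefore also apply to a baseline with Bernoulli$(1/2)$ outcomes. All $o(1)$ terms as $T\to\infty$ are uniform over strategies.

\begin{lemma}\label{lem:cap}
Fix $h,J>0$ and bounded measurable functions $g(x,a)$ and $k(x)$ with $\int k\,d\zeta=0$. Put $\eps=h/\sqrt T$. For large $T$, let $P'$ have context law $(1+\eps k)\zeta$ and means $\mu_a+\eps\sigma_ag(\cdot,a)$. Define
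\[
s_t=\eps g(X_t,A_t),\quad I=\sum_{t\le T}s_t^2,\quad \tilde s_t=s_t\one\Big[\sum_{t'\le t}s_{t'}^2\le J\Big],\quad \Lambda=\prod_{t\le T}(1+\eps k(X_t))\,\ell_{\tilde s_t}(\xi_t).
\]
Then $\E_0\Lambda=1$, and for every event $E$ and every fixed $p>1$,
\[
\PP'(E)\le\E_0\big[\Lambda\one_{E\cup\{I>J\}}\big],\qquad
\E_0\Lambda^p\le\exp\Big(\tfrac12p(p-1)\Big(J+h^2\!\int k^2d\zeta\Big)+o(1)\Big).
\]
\end{lemma}
\begin{proof}
The partial products $\Lambda_t$ form a martingale with mean one. On $\{I\le J\}$ we have $\Lambda=d\PP'/d\PP_0$. Hence $\PP'$ and $\Lambda\,d\PP_0$ give the same mass to $E^c\cap\{I\le J\}$, and taking complements proves the first inequality.

By Taylor expansion, $\int(1+\eps k)^pd\zeta\le\exp(\frac12p(p-1)\eps^2\int k^2d\zeta+O(\eps^3))$. Integrating first over $\xi_t$ and then over $X_t$ shows that
\[
\Lambda_t^p\exp\Big(-\tfrac12p(p-1)\sum_{t'\le t}\Big(\tilde s_{t'}^2+\eps^2\!\int k^2d\zeta\Big)-C'tT^{-3/2}\Big)
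\]
is a supermartingale, for some $C'$ that depends on neither $T$ nor the strategy. Since $\sum_t\tilde s_t^2\le J$, the second inequality follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lowN}}
Let $q(x)$, $w(x)$ and $\rho(x)$ be $q^*$, $w^*$ and $\rho$ evaluated at $(\sigma(x),\gamma\mu(x))$. Put $V=V_\gamma(P_0)$ and $V'=\int\rho^2d\zeta$.

\paragraph{Step 1: the class.}
For $b\in[K]$, define
\[
g(x,a;b)=\frac{\sigma_a(x)(\one[a=b]-q_a(x))}{w_a(x)},\qquad u(x,a;b)=g(x,a;b)^2-\rho(x)^2,
\]
and $k(x;b)=\gamma(\mu_b(x)-\sum_aq_a(x)\mu_a(x))$. These functions are bounded by $C$, by Lemma~\ref{lem:design}(a) and compactness. If $b\sim q(x)$, all three have mean zero for each $x$ and $a$. For $u$, this is the identity $\sigma_a^2q_a(1-q_a)/w_a^2=\rho^2$. Moreover,
\[
\E_b[\sigma_bg(x,b;b)]=\rho^2,\qquad \E_b[k(x;b)\mu_b]=\E_b[k(x;b)^2]=\Phi(\sigma,\gamma\mu)-\rho^2.
\]
Apply Lemma~\ref{lem:pure} with $\mathcal Z=[K]^N$ and $\nu(\cdot\mid x)=q(x)^{\otimes N}$. Writing $g_i(x,a)=g(x,a;\pi_i(x))$, and likewise $u_i$ and $k_i$, we obtain policies $\pi_1,\dots,\pi_N$ that have a common value $Q_0$ under $P_0$ and satisfy
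\begin{gather}
\int k_i\,d\zeta=0,\qquad\int k_i^2\,d\zeta=V-V',\notag\\
\int\big(\sigma_{\pi_j}g_i(\cdot,\pi_j)+k_i\mu_{\pi_j}\big)d\zeta=V\one[i=j],\label{eq:gap}\\
\int\sum_au_i(x,a)u_j(x,a)\,d\zeta=U\one[i=j].\label{eq:orth}
\end{gather}
Here $U\le C$ does not depend on $N$. The policies are distinct by \eqref{eq:gap}. Let $\Pi=\{\pi_1,\dots,\pi_N\}$.

\paragraph{Step 2: the alternatives.}
Put
\[
\eta=\frac1{\log N},\quad L=2+\frac{U+1}{\eta^2},\quad\tau=\sqrt{2\log(N/L)},\quad\beta=\tau-\sqrt{2\log\tau}.
\]
For $N\ge N_0$ we have $0<\beta<\tau$. Let $h=\beta/\sqrt{V+2\eta}$ and $J=h^2(V'+2\eta)$. Let $P_i$, $I_i$ and $\Lambda_i$ be given by Lemma~\ref{lem:cap} for $(g_i,k_i)$. For large $T$, $P_i\in\cN^\gamma_T(P_0)$. By \eqref{eq:gap}, $Q_{P_i}(\pi_j)=Q_0+\eps V\one[i=j]+O(\eps^2)$. Therefore
\begin{equation}\label{eq:reg}
\sqrt T\,\E_{P_i}[R_{P_i}(\hat\pi)]\ge hV\,\PP_i(\hat\pi\ne\pi_i)-o(1).
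\end{equation}

\paragraph{Step 3: a sampling rule can favor only a few alternatives.}
Let $\mathbf u(x,a)=(u_i(x,a))_{i\le N}$ and $\bar{\mathbf u}=T^{-1}\sum_t\mathbf u(X_t,A_t)$. For every unit vector $v$,
\[
\langle v,\bar{\mathbf u}\rangle^2\le\frac1T\sum_t\langle v,\mathbf u(X_t,A_t)\rangle^2\le v^\top\Big(\frac1T\sum_t\sum_a\mathbf u(X_t,a)\mathbf u(X_t,a)^\top\Big)v.
\]
The matrix on the right depends only on the contexts. Under $\PP_0$ it converges to $U$ times the identity, by \eqref{eq:orth} and the law of large numbers. Thus, with probability $1-o(1)$, we have $\|\bar{\mathbf u}\|^2\le U+1$ and $T^{-1}\sum_t\rho(X_t)^2\le V'+\eta$.

Now $I_i=h^2(T^{-1}\sum_t\rho(X_t)^2+\bar u_i)$. On the event just described, $I_i>J$ forces $\bar u_i>\eta$, which can hold for at most $(U+1)/\eta^2$ indices. With $E_i=\{\hat\pi=\pi_i\}\cup\{I_i>J\}$, it follows that, for large $T$,
\begin{equation}\label{eq:list}
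\sum_i\PP_0(E_i)\le L.
\end{equation}

\paragraph{Step 4: conclusion.}
We have $J+h^2\int k_i^2d\zeta=\beta^2$. Lemma~\ref{lem:cap}, H\"older's inequality with $p=\tau/\beta$, and \eqref{eq:list} give
\begin{align*}
\frac1N\sum_i\PP_i(\hat\pi=\pi_i)&\le\Big(\frac1N\sum_i\E_0\Lambda_i^p\Big)^{1/p}\Big(\frac LN\Big)^{1-1/p}\\
&\le\exp\Big(\frac{(p-1)\beta^2}2-\Big(1-\frac1p\Big)\frac{\tau^2}2+o(1)\Big)=e^{-(\tau-\beta)^2/2+o(1)}=\frac1\tau+o(1).
\end{align*}
By \eqref{eq:reg}, the limit inferior in the theorem is at least
\[
hV(1-1/\tau)\ge\sqrt V\,(1-\eta/V)\big(\tau-\sqrt{2\log\tau}-1\big).
\]
Lemma~\ref{lem:design}(c) gives $V\ge1/(2\oC^2)$. As $N\to\infty$, we have $\tau=\sqrt{2\log N}-o(1)$, $\eta\tau\to0$ and $2\log\tau\le\log(2\log N)$. The claim follows for $N\ge N_0(K,\oC)$. \qed

\subsection{Proof of Proposition~\ref{prop:var}}
Repeat the preceding proof with $q_a=1/K$, $w_a=\sigma_a^2/S^2$, $k=0$, $V=V'=V^{\rm var}$ and $L=2$, omitting \eqref{eq:orth}. Identity \eqref{eq:gap} still holds, because $\E_b[\sigma_bg(x,b;b)]=(1-1/K)S^2(x)$.

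Only Step 3 changes. For every $b$, we have $\sum_aw_ag(x,a;b)^2=(1-1/K)S^2(x)$. The assumption on $p_t$ and the law of large numbers for bounded martingale differences then give $I_i\to h^2V^{\rm var}<J$ in $\PP_0$-probability. So \eqref{eq:list} holds for large $T$, and Step 4 applies. \qed

\subsection{Proof of Theorem~\ref{thm:lowM}}
Relabel the arms at each context so that $\sigma_1(x)\ge\dots\ge\sigma_K(x)$. This changes neither the decision problem nor any Natarajan dimension.

\paragraph{Step 1: reduction to one block.}
Let $M'=\lfloor M/2\rfloor\ge M/3$. Since $\zeta$ is atomless, we can split $\cX$ into $M'$ blocks $B$, each with $\int_BS^2d\zeta=W:=\E[S^2]/M'$. On each block we construct a finite class of Natarajan dimension at most $2$, and a prior on finitely many mean shifts of size $O(T^{-1/2})$ supported on that block. We show that the block contributes Bayes regret at least
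\begin{equation}\label{eq:block}
\big(c_0\sqrt{W\log K}-o(1)\big)/\sqrt T,
\end{equation}
uniformly over strategies and over the outcome laws outside the block.

Let $\Pi$ be the product of the block classes. A shattered set has at most two points in each block, so $\dN(\Pi)\le M$. The regret is the sum of the block regrets. Under the product prior, we condition on the parameters of the other blocks, apply \eqref{eq:block}, and sum. Since $M'\sqrt W=\sqrt{M'\E[S^2]}$, this proves the theorem.

From now on, fix a block $B$, and let $\PP_0$ refer to the null baseline on $B$ with arbitrary fixed outcome laws elsewhere. Steps 2--5 prove \eqref{eq:block} for $K\ge K_0$, a large universal constant. Step 6 treats $K<K_0$.

\paragraph{Step 2: the class.}
Let $n=\lfloor K/2\rfloor$ and $K'=K-n$. We call the arms $K'+1,\dots,K'+n$ \emph{tags}. The other arms satisfy $\sum_{a\le K'}\sigma_a^2\ge S^2/2$. Choose measurable integers $n_a(x)\ge\lceil K\sigma_a^2(x)/S^2(x)\rceil$, for $a\le K'$, with sum $2K$. This is possible because the ceilings sum to at most $K+K'$.

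Let $\alpha_1(x)\le\dots\le\alpha_{2K}(x)$ list each arm $a\le K'$ exactly $n_a(x)$ times. For $z\in[2K]$, put
\[
r_z(x)=\one_B(x)\,S(x)\sqrt{2K/n_{\alpha_z(x)}(x)},\qquad \delta_z=\int\sigma_{\alpha_z}r_z\,d\zeta.
\]
For every $x$ and $a$, the definitions give
\begin{equation}\label{eq:r}
r_z^2\le2KS^2\one_B,\qquad\frac1{2K}\sum_zr_z^2\,\one[\alpha_z=a]\le S^2\one_B.
\end{equation}
Since $n_a/(2K)\ge\sigma_a^2/(2S^2)$, we also have
\begin{equation}\label{eq:delta}
\delta_z\le\sqrt2\,W,\qquad\frac1{2K}\sum_z\delta_z=\int_BS\sum_{a\le K'}\sigma_a\sqrt{\frac{n_a}{2K}}\,d\zeta\ge\frac{\sqrt2}4W.
\end{equation}
By Lemma~\ref{lem:pure}, there is $\chi=(\chi_1,\dots,\chi_n):\cX\to\{\pm1\}^n$ whose $2^n$ level sets have equal mass under each of the measures $r_z^2\,d\zeta$ and $\sigma_{\alpha_z}r_z\one[\alpha_{z'}=\alpha_z]\,d\zeta$, for $z,z'\in[2K]$. For $z\in[2K]$, $j\in[n]$ and $x\in B$, define
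\[
\pi_{z,j}(x)=\begin{cases}\alpha_z(x)&\text{if }\chi_j(x)=1,\\ K'+j&\text{if }\chi_j(x)=-1.\end{cases}
\]

Suppose that this class shatters three points. Call a point \emph{tagged} if one of its two witnessing arms is a tag. Then two of the points, $x$ and $x'$, are both tagged or both untagged.
\begin{itemize}
\item If both are tagged, some policy takes the witnessing tags at both. These tags then equal the same $K'+j$, and $\chi_j(x')=-1$. Every policy that takes $K'+j$ at $x$ therefore takes it at $x'$, so a combination is missing.
\item If both are untagged, let the witnessing arms be $a<a'$ at $x$ and $b<b'$ at $x'$. Since $\alpha_z$ is nondecreasing in $z$ at both points, $(a,b')$ and $(a',b)$ cannot both occur.
\end{itemize}
Hence the Natarajan dimension is at most $2$.

\paragraph{Step 3: the alternatives.}
Let $J=\frac14\log K$ and $h^2=J/(16W)$. Let $P_{z,j}$ be given by Lemma~\ref{lem:cap} with $k=0$ and
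\[
g(x,a)=r_z(x)\,\chi_j(x)\,\one[a=\alpha_z(x)].
\]
The prior on $(z,j)$ is uniform. Under $P_{z,j}$, the value of $\pi_{z',j'}$ on $B$ exceeds the common baseline value by
\[
\eps\int\sigma_{\alpha_z}r_z\,\one[\alpha_{z'}=\alpha_z]\,\chi_j\,\one[\chi_{j'}=1]\,d\zeta.
\]
This is $0$ if $j'\ne j$, and it is $\eps\delta_z/2$ if $(z',j')=(z,j)$. Let $\hat\jmath$ be the second index of the recommended policy on $B$, and put $\varrho_z=n^{-1}\sum_j\PP_{z,j}(\hat\jmath=j)$. The Bayes regret of the block is at least
\begin{equation}\label{eq:bayes}
\frac\eps2\cdot\frac1{2K}\sum_z\delta_z(1-\varrho_z).
\end{equation}

\paragraph{Step 4: the mixture over $j$ is close to the null.}
Fix $z$. In Lemma~\ref{lem:cap}, the quantities $I=I_z$ and $\omega_t=\tilde s_t^2$ do not depend on $j$. Write $\Lambda_j$ for the corresponding products, $\mathbf\Lambda=(\Lambda_j)_{j\le n}$ and $\bar\Lambda=n^{-1}\sum_j\Lambda_j$. Let
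\[
G=\sum_t\omega_t\,\chi(X_t)\chi(X_t)^\top.
\]
Applying the second relation in \eqref{eq:ell} in each round gives $\E_0[\Lambda_j\Lambda_{j'}e^{-G_{jj'}}]\le1$. Since $1-e^{-y}\le y$ for all real $y$, we get $\E_0[\Lambda_j\Lambda_{j'}]-1\le\E_0[\Lambda_j\Lambda_{j'}G_{jj'}]$. Averaging over $j$ and $j'$ yields
\begin{equation}\label{eq:chi}
\E_0(\bar\Lambda-1)^2\le n^{-2}\,\E_0[\mathbf\Lambda^\top G\mathbf\Lambda]\le n^{-2}\,\E_0\big[\|G\|_{\rm op}\|\mathbf\Lambda\|^2\big].
\end{equation}
We have $\sum_t\omega_t\le J$ and $\omega_t\le\eps^2r_z(X_t)^2$. For a unit vector $v$, the Cauchy--Schwarz inequality therefore gives
\[
(v^\top Gv)^2\le J\cdot\frac{h^2}T\sum_tr_z(X_t)^2\langle v,\chi(X_t)\rangle^4.
\]
The right side depends only on the contexts. It is a quartic form in $v$ whose coefficients obey the law of large numbers, so it converges uniformly on the unit sphere. For independent uniform signs, $\E\langle v,\chi\rangle^4\le3$. By the choice of $\chi$ and \eqref{eq:r}, the limit is at most $3Jh^2\cdot2KW=\frac38KJ^2$.

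Thus $\|G\|_{\rm op}\le J\sqrt K$ with probability $1-o(1)$. The exceptional event contributes $o(1)$ to \eqref{eq:chi}, because $\|G\|_{\rm op}\le nJ$ always and $\E_0\Lambda_j^4$ is bounded by Lemma~\ref{lem:cap}. The same lemma gives $\E_0\Lambda_j^2\le e^J+o(1)$. Hence
\[
\E_0(\bar\Lambda-1)^2\le J\sqrt K\,e^J/n+o(1).
\]

\paragraph{Step 5: conclusion for large $K$.}
By Lemma~\ref{lem:cap} and the Cauchy--Schwarz inequality,
\begin{align*}
\varrho_z&\le\frac1n\sum_j\E_0\big[\Lambda_j\one[\hat\jmath=j]\big]+\E_0\big[\bar\Lambda\one[I_z>J]\big]\\
&\le\sqrt{e^J/n}+\PP_0(I_z>J)+\sqrt{J\sqrt K\,e^J/n}+o(1).
\end{align*}
By \eqref{eq:r}, the average of $\E_0I_z$ over $z$ is at most $h^2W=J/16$. By Markov's inequality, the average of $\PP_0(I_z>J)$ is at most $1/16$. Since $e^J=K^{1/4}$ and $n\ge K/3$, the two square roots sum to at most $1/32$ for $K\ge K_0$. So the average of $\varrho_z$ is at most $1/8$ for large $T$. By \eqref{eq:delta}, the quantity \eqref{eq:bayes} is then at least
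\[
\frac\eps2\Big(\frac{\sqrt2}4-\frac{\sqrt2}8\Big)W=\frac{\sqrt2}{128}\sqrt{\frac{W\log K}T}.
\]

\paragraph{Step 6: small $K$.}
For $K<K_0$, use the two policies that take arm $1$, respectively arm $2$, throughout $B$. Take the uniform prior on the two alternatives given by $g(x,a)=\pm S(x)\one_B(x)\one[a=1]$ and $k=0$, with $h^2=1/(8W)$.

Since $\E[\ell_s\log\ell_s]\le\log\E\ell_s^2\le s^2$, each alternative has Kullback--Leibler divergence at most $h^2W=1/8$ from $\PP_0$. By Pinsker's inequality, the two alternatives are within total variation distance $1/2$ of each other. The wrong policy is therefore chosen with average probability at least $1/4$. Its regret is $\eps\int_B\sigma_1S\,d\zeta\ge\eps W/\sqrt K$. The Bayes regret is at least $\frac14\sqrt{W/(8KT)}$, which gives \eqref{eq:block} because $K<K_0$. \qed

\section{Proof of the Upper Bounds}\label{app:upper}

\subsection{Preliminaries}

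\begin{lemma}[\citealp{CCK}, Corollary 5.1]\label{lem:cck}
Let $O_1,\dots,O_m$ be i.i.d., and let $\mathcal F$ be a countable class with a square-integrable envelope $F$. Suppose that, for some $A\ge e$ and $\nu\ge1$, every finitely discrete probability measure $H$ and every $0<\delta\le1$, the class has an $L^2(H)$-cover of radius $\delta\|F\|_{L^2(H)}$ and size at most $(A/\delta)^\nu$. If $s>0$, $\sup_f\E f^2\le s^2\le\E F^2$ and $l=\log(A\|F\|_2/s)$, then
\[
\E\sup_{f\in\mathcal F}\Big|\frac1m\sum_tf(O_t)-\E f\Big|\le C_0\Big(s\sqrt{\frac{\nu l}m}+\frac{\nu l}m\big\|\max_tF(O_t)\big\|_2\Big).
\]
\end{lemma}

The next lemma follows from the sampling argument of \citet{Dud}.

\begin{lemma}\label{lem:pack}
Let $\dN(\Pi)\le M$ with $M\ge1$, and let $0<\delta\le1$. If $D$ policies of $\Pi$ pairwise disagree with probability greater than $\delta$ under some distribution on $\cX$, then $D\le(9K^2/\delta)^{2M}$.
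\end{lemma}
\begin{proof}
Put $y=D^{1/M}$. We may assume that $y>e$. Let $n=\lceil2\log D/\delta\rceil$, so that $M\le n\le3M\log y/\delta$. Since $\binom D2e^{-n\delta}<1$, some sample of $n$ contexts distinguishes all $D$ policies. By \citet{HL}, $\Pi$ has at most $(enK^2/M)^M$ restrictions to $n\ge M$ contexts. Hence $y\le3eK^2\log y/\delta\le9K^2\sqrt y/\delta$, which is the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:up}}
Condition on the pilot. The last $m$ observations $O_t=(X_t,A_t,Y_t)$ are then i.i.d. Write $\DD f=m^{-1}\sum_tf(O_t)-\E f$ and $\hat q=q^*(\hat\sigma,\gamma\hat\mu)$. Define the centered scores
\[
D_b=\hat\Gamma^b-\sum_a\hat q_a\hat\Gamma^a=\frac{(\one[A=b]-\hat q_A)(Y-\hat\mu_A)}{\hat w_A}+\hat k_b,\qquad \hat k_b=\gamma\Big(\hat\mu_b-\sum_a\hat q_a\hat\mu_a\Big),
\]
where all functions are evaluated at $X$. Put $f_\pi=D_{\pi(X)}$. The estimator $\hat Q(\pi)$ is unbiased for $Q_P(\pi)$, and the centering does not depend on $\pi$. So, for every $\pi\in\Pi$,
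\begin{equation}\label{eq:basic}
Q_P(\pi)-Q_P(\hat\pi)\le\DD f_{\hat\pi}-\DD f_\pi+1/T.
\end{equation}
Taking expectations and then the supremum over $\pi$ gives $\E R_P(\hat\pi)\le\E\sup_\pi\DD f_\pi+1/T$.

With $\upsilon_a=\mu_a-\hat\mu_a$, a direct computation gives
\[
\E[D_b^2\mid X]=\sum_a(\one[a=b]-\hat q_a)^2\frac{\sigma_a^2+\upsilon_a^2}{\hat w_a}+2\hat k_b\sum_a(\one[a=b]-\hat q_a)\upsilon_a+\hat k_b^2.
\]
By continuity and compactness, $\hat w_a\ge1/C$. Apply \eqref{eq:equal} at $(\hat\sigma,\gamma\hat\mu)$, and then the Lipschitz property of $\Phi$. For every $b$, this gives
\[
\E[D_b^2\mid X]\le\Phi(\sigma,\gamma\mu)+C\sum_a\big(|\hat\mu_a-\mu_a|+|\hat\sigma_a-\sigma_a|\big).
\]
Let $\hat v$ be the integral of the right side with respect to $\zeta$. Then $\E f_\pi^2\le\hat v$ for every $\pi$, and $1/C\le\hat v\le C$. The expectation of $\hat v$ over the pilot is $V_\gamma(P)+Ce_T(P)$. By Jensen's inequality, it suffices to prove (a) and (b) conditionally, with $\hat v$ in place of this expectation.

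\paragraph{Part (a).}
We have $|f_\pi|\le C(1+|Y-\mu_A|)$. Sub-Gaussianity and $e^y\le1+y+y^2/2+|y|^3e^{|y|}$ give
$\log\E e^{s(f_\pi-\E f_\pi)}\le s^2\hat v/2+Cs^3$ for $0<s\le1$. Bounding a maximum of exponentials by their sum, we obtain
\[
\E\max_\pi\DD f_\pi\le\frac{\log N}{ms}+\frac{s\hat v}2+Cs^2.
\]
If $s=\sqrt{2\log N/(m\hat v)}$ is at most $1$, this choice proves (a). Otherwise $\log N/T\ge1/C$, and (a) follows from $R_P\le2\oC$.

\paragraph{Part (b).}
The envelope $F=(\hat v+\sum_bD_b^2)^{1/2}$ satisfies $\hat v\le\E F^2\le(K+1)\hat v$. By sub-Gaussianity, $\|\max_tF(O_t)\|_2\le C\sqrt{\log T}$. Also,
\[
(f_\pi-f_{\pi'})^2\le4F^2\,\one[\pi(X)\ne\pi'(X)].
\]
Given $H$, apply Lemma~\ref{lem:pack} at level $\delta^2/4$ to the context marginal of the normalized measure $F^2dH$. A maximal packing then yields a cover of radius $\delta\|F\|_{L^2(H)}$ and size at most $(6K/\delta)^{4M}$. Lemma~\ref{lem:cck} with $A=6K$, $\nu=4M$ and $s^2=\hat v$ proves (b), since $l\le\log(6K\sqrt{K+1})\le C_0\log K$.

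\paragraph{Part (c).}
Take $M\ge\max\{1,\dN(\Pi)\}$ and a small $\delta>0$. By Lemma~\ref{lem:pack}, we can partition $\Pi$ into finitely many cells within which $\zeta(\pi\ne\pi')\le\delta$. Call a cell \emph{good} if the supremum of $Q_P$ over it equals the supremum over $\Pi$. There is $c_\delta>0$ such that $R_P\ge c_\delta$ on every other cell. Put
\[
Z=\sup_\pi|\DD f_\pi|,\qquad Z_\delta=\sup_{\zeta(\pi\ne\pi')\le\delta}|\DD(f_\pi-f_{\pi'})|.
\]
If $\hat\pi$ lies in a good cell, \eqref{eq:basic} gives $R_P(\hat\pi)\le Z_\delta+1/T$. Otherwise
$R_P(\hat\pi)\le R_P(\hat\pi)^2/c_\delta\le(2Z+1/T)^2/c_\delta$.

The following bounds are uniform in the pilot. The proof of (b) gives $\E Z=O(T^{-1/2})$, and the Efron--Stein inequality gives $\mathrm{Var}(Z)\le2\E F^2/m$. So the second case contributes $O(1/T)$. The differences defining $Z_\delta$ have envelope $2F$, second moments at most $C\delta$, and covering parameters $A=6K$ and $\nu=8M$. Lemma~\ref{lem:cck} therefore gives
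\[
\limsup_{T\to\infty}\sqrt T\,\E_P[R_P(\hat\pi)]\le C\sqrt{M\delta\log(1/\delta)}.
\]
Letting $\delta\to0$ completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:pilot}}
Nearest-neighbor regression on $\mathbb R^d$ is consistent in $L^2(\zeta)$ for every distribution with a square-integrable response, provided that the number of neighbors diverges and is $o(n_0)$ \citep{Stone}. Applying this to $Y^a$ and $(Y^a)^2$ and truncating gives $e_T(P_0)\to0$.

For $P\in\cN^\gamma_T(P_0)$, the Kullback--Leibler divergence of the pilot's law from its law under $P_0$ is at most $Cn_0T^{-2/3}\to0$. So the total variation distance tends to zero uniformly. The estimation errors are bounded, and the means and context densities of $P$ and $P_0$ differ by at most $T^{-1/3}$. This proves the first limit in \eqref{eq:unif}. The second holds because $\Phi$ is bounded and Lipschitz on the relevant compact set. \qed

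\subsection{Proof of Corollary~\ref{cor:bounded}}
For the upper bounds, omit the pilot and set $\gamma=1$ and $\hat\mu_a=\hat\sigma_a=1/2$. Then $\hat q$ and $\hat w$ are uniform, and $D_b=K(\one[A=b]-1/K)(Y-1/2)$. Since $|Y-1/2|\le1/2$, we have $\E[D_b^2\mid X]\le(K-1)/4$. The proofs of Theorem~\ref{thm:up}(a) and (b) apply with $m=T$ and $\hat v=(K-1)/4$.

For the lower bounds, take uniform $\zeta$ and Bernoulli$(1/2)$ outcomes as the baseline, as permitted after \eqref{eq:ell}. Then $V_0=(K-1)/4$ and $S^2=K/4$, and all alternatives have Bernoulli outcomes. \qed

\section{Proof of Lemma~\ref{lem:design}}\label{app:design}

(a) Let $\Psi(q)$ be the objective in \eqref{eq:Phi}, and let $q$ be a maximizer. Since $\Psi$ vanishes at the vertices, $q$ has a coordinate in $(0,1)$, and $\rho>0$. Suppose that $q_a=0$. Moving mass $t$ to $a$ from a coordinate in $(0,1)$ raises $\rho$ by $\sigma_a\sqrt t-O(t)$ and changes the second term by $O(t)$. This contradicts maximality, so $q$ is interior.

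Let $w_a=\sigma_a\sqrt{q_a(1-q_a)}/\rho$, and define
\[
\Psi_w(p)=\sum_ap_a(1-p_a)\frac{\sigma_a^2}{w_a}+\sum_ap_a\theta_a^2-\bar\theta_p^2,\qquad p\in\Delta_K.
\]
By the Cauchy--Schwarz inequality, $\Psi_w\ge\Psi$, with equality at $q$. Thus $q$ is a stationary point on the simplex of both $\Psi$ and $\Psi_w-\Psi$, and hence of $\Psi_w$. Since $\Psi_w$ is strictly concave, $q$ is its unique maximizer. It is therefore also the unique maximizer of $\Psi$.

Stationarity says that $(1-2q_b)\sigma_b^2/w_b+\theta_b^2-2\theta_b\bar\theta_q$ does not depend on $b$. The left side of \eqref{eq:equal} differs from this expression by a term that does not involve $b$, so it is also constant in $b$. Its average under $b\sim q$ is $\Psi_w(q)=\Phi$, which proves \eqref{eq:equal}.

Continuity of $q^*$ and $w^*$ follows from uniqueness and Berge's maximum theorem. Finally, $\Phi$ is a maximum of quadratic polynomials in $(\sigma,\theta)$ with bounded coefficients, so it is Lipschitz on compact sets.

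(b) For $\theta=0$, stationarity says that $\sigma_b(1-2q_b)/(2\sqrt{q_b(1-q_b)})$ equals a constant $\lambda$. Since $(1-2q_b)^2+4q_b(1-q_b)=1$, we get
\[
1-2q_b=\frac\lambda{\sqrt{\sigma_b^2+\lambda^2}},\qquad2\sqrt{q_b(1-q_b)}=\frac{\sigma_b}{\sqrt{\sigma_b^2+\lambda^2}}.
\]
Summing the first identity over $b$ gives the equation in \eqref{eq:design}. Its left side is strictly increasing in $\lambda$ and vanishes at $0$, so the solution is unique and nonnegative. The second identity gives the formulas for $w^*$ and $\sqrt\Phi=\rho$.

(c) The Cauchy--Schwarz inequality gives $\rho^2\le S^2\sum_aq_a(1-q_a)\le(1-1/K)S^2$. Equality throughout holds exactly when $q$ is uniform and the $\sigma_a$ are equal. For the lower bound, choose $p\in\Delta_K$ with $\sigma_a^2/(2S^2)\le p_a\le1/2$. This is possible because the lower limits sum to $1/2$ and the upper limits sum to $K/2\ge1$. Then $p_a(1-p_a)\ge\sigma_a^2/(4S^2)$, so $\Phi(\sigma,0)\ge\Psi(p)\ge S^2/4$. \qed

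\end{document}
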